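# The Exact Constant in the Sample-Complexity of General Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax sample-complexity of reinforcement learning in a class of $K$ history-based environments, including its leading constant. It is attained by an optimistic agent that uses the Bayesian mixture to bet against its own value estimates. The same agent adapts to the variance of the true environment, again with the optimal constant.

## 1 Introduction

An agent interacts, without resets, with an unknown member of a known class of $K$ environments, each of which may depend on the whole history. Its sample-complexity is a bound, valid with probability $1-\delta$, on the number of time-steps at which its policy is more than $\varepsilon$ from optimal. The best published bound we know of is Theorem 4 of Lattimore and Hutter (2014). For discount factor $\gamma$ it reads
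$$\frac{416Kd}{\varepsilon^2(1-\gamma)^2}\log\frac{4K}{\delta^2},\qquad d=\frac{\log(\varepsilon(1-\gamma)/12)}{\log\gamma}.$$
We show that the minimax sample-complexity equals
$$(1+o(1))\,\frac{K\log(1/\delta)}{2(1+\gamma)\,\varepsilon^2(1-\gamma)^3} \tag{1}$$
as $K\to\infty$ and $\varepsilon(1-\gamma)\to0$, uniformly over $\gamma\in[0,1)$ and $\delta\in(0,\frac12]$. Thus the logarithmic dependence on $K$ and on $\varepsilon(1-\gamma)$ disappears, and no policy, even a randomised one, improves on what remains by any constant factor. Both halves of (1) follow from explicit non-asymptotic bounds.

The upper bound is stronger in two further ways. First, it applies to countable classes, with $K$ counting only the distinct pairs of optimal policy and optimal value function. Second, if the one-step variance of the optimal value is at most $\sigma^2$ in the true environment, then the same algorithm has leading term $2\sigma^2K\log(1/\delta)/(\varepsilon^2(1-\gamma)^2)$ without knowing $\sigma$. The smaller of this and (1) is again exactly minimax.

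Finite classes were studied earlier by Dyagilev et al. (2008) and Lattimore et al. (2013), and a one-step version by Diuk et al. (2009). Sunehag and Hutter (2012, 2015) analysed optimistic agents in general environments. Lattimore and Hutter (2014, Theorem 9) also state, with a proof sketch, a lower bound proportional to $K\log(K/\delta)$. Its order agrees with (1) when $\delta\le1/K$, but our upper bound shows that it cannot hold uniformly in $K$ and $\delta$. The sketch requires each of $K$ tests to fail with probability $\delta/K$, whereas only the test of the true environment can fail fatally. In other settings, Zamir et al. (2026) remove the logarithms from episodic tabular regret, and Liu (2026) obtains exact constants for KL-regularised problems. Neither covers history-based environments.

Our algorithm takes optimism from Sunehag and Hutter, value-based tests from Lattimore et al. (2013), and the use of the Bayesian mixture as a stand-in for the truth from Lattimore and Hutter (2014). Its tests are log-optimal bets (Kelly, 1956; Waudby-Smith and Ramdas, 2024). The main new tool is Lemma 5. It is a pathwise inequality related to the total-variance arguments for MDPs (Lattimore and Hutter, 2012; Azar et al., 2013), and it keeps the optimal constant however the errors are scattered in time.

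## 2 Notation

**Histories.** The sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ of actions, observations and rewards are finite. A history is a sequence of triples $x_t=a_to_tr_t$. We write $x_{<t}=x_1\cdots x_{t-1}$ and let $\mathcal F_{<t}$ be the $\sigma$-algebra it generates. A sequence of random variables is *predictable* if its $t$th term is a function of $x_{<t}$, and *adapted* if that term is a function of $x_{<t+1}$. Sums over $t$ run from $1$ to $\infty$ unless stated otherwise.

**Environments and Policies.** An environment $\mu$ specifies a distribution $\mu(o,r|x,a)$ for each finite history $x$ and action $a$. A policy $\pi$ specifies a distribution on actions for each $x$. Together they generate a measure $\mu^\pi$ with expectation $\mathbb E^\pi_\mu$. Conditioning on $x$ means running both from $x$.

**Value Functions.** Let
$$V^\pi_\mu(x_{<t})=\mathbb E^\pi_\mu\Big[\sum_{i\ge0}\gamma^ir_{t+i}\,\Big|\,x_{<t}\Big],\qquad V^*_\mu=\sup_\pi V^\pi_\mu .$$
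Some deterministic policy attains the supremum at all histories. Normalised values are written in lower case, $v=(1-\gamma)V\in[0,1]$, and we put $\bar\varepsilon=(1-\gamma)\varepsilon$.

**Sample-Complexity.** Time-step $t$ is an *error* if $V^*_\mu(x_{<t})-V^\pi_\mu(x_{<t})>\varepsilon$. The number of errors is $N_\varepsilon$. The minimax sample-complexity $N^*=N^*(K,\varepsilon,\delta,\gamma)$ is the least $n$ with the following property: for all $\mathcal A,\mathcal O,\mathcal R$ and every class $\mathcal M$ of $K$ environments, some policy satisfies $\mu^\pi(N_\varepsilon>n)\le\delta$ for all $\mu\in\mathcal M$.

**Plans and Priors.** A *plan* is a pair $(\pi_j,v_j)$ of a deterministic policy and a function from histories to $[0,1]$. A countable class $\mathcal M$ *has $K$ plans* if there are plans $1,\dots,K$ such that every $\nu\in\mathcal M$ satisfies $v_j=v^{\pi_j}_\nu=v^*_\nu$ for some $j$. We equip $\mathcal M$ with a prior $w_\nu>0$. A class of size $K$ always has $K$ plans, and for such a class we use $w_\nu=1/K$.

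## 3 Algorithm

We first consider betting under a fixed policy $\pi$. Let $\xi^\pi=\sum_\nu w_\nu\nu^\pi$ be the Bayesian mixture. Its predictive distribution $\xi(o,r|x,a)$ is the posterior average of $\nu(o,r|x,a)$, and does not depend on $\pi$. On histories impossible in every environment it may be defined arbitrarily.

All our concentration arguments use the following form of Ville's inequality.

**Lemma 1.** *Fix a probability measure on histories. Let $R_t>0$ be adapted with $\mathbb E[R_t|\mathcal F_{<t}]\le1$, and let $W_t\in[0,1]$ be predictable. With probability at least $1-\delta$, we have $\sum_{t\le T}W_t\log R_t<\log\frac1\delta$ for all $T$.*

*Proof.* By Jensen's inequality, $\prod_{t\le T}R_t^{W_t}$ is a non-negative supermartingale starting at $1$. It reaches $1/\delta$ with probability at most $\delta$. □

The next lemma says that a Bayesian gambler does nearly as well as one who knows the truth. It combines dominance of the mixture with the well-known numeraire property of log-optimal bets (see Larsson et al., 2024).

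**Lemma 2.** *Let $b\in(0,\frac12]$, let $X_t\in[-1,1]$ be adapted, and let $\beta_t$ be a predictable maximiser of $\mathbb E^\pi_\xi[\log(1+\beta X_t)|\mathcal F_{<t}]$ over $\beta\in[0,b]$. Let $\mu\in\mathcal M$ and let $\lambda_t\in[0,b]$ be predictable. With $\mu^\pi$-probability at least $1-\delta$, for all $T$,*
$$\sum_{t\le T}\log(1+\lambda_tX_t)\le\sum_{t\le T}\log(1+\beta_tX_t)+\log\frac1{w_\mu\delta}.$$

*Proof.* Put $R_t=(1+\lambda_tX_t)/(1+\beta_tX_t)$. The first-order condition for $\beta_t$ gives
$$\mathbb E^\pi_\xi[R_t|\mathcal F_{<t}]=1+(\lambda_t-\beta_t)\,\mathbb E^\pi_\xi\Big[\frac{X_t}{1+\beta_tX_t}\Big|\mathcal F_{<t}\Big]\le1 .$$
By Lemma 1 the claim fails with $\xi^\pi$-probability at most $w_\mu\delta$. Finally, $\mu^\pi\le\xi^\pi/w_\mu$. □

The algorithm follows the surviving plan that promises the most, and bets that the promise will be broken. A plan is discarded once the bets against it have won enough.

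**Algorithm 1.** BayesBet

1. **Inputs:** $\delta\in(0,1)$, a cap $b\in(0,\frac12]$, and $\mathcal M$ with its prior and $K$ plans.
2. Set $\delta_1\leftarrow K\delta/(K+3)$, $J\leftarrow\{1,\dots,K\}$, $D(j)\leftarrow0$ for all $j$, and $x\leftarrow$ the empty history.
3. **Loop:**
   - $j\leftarrow\arg\max_{i\in J}v_i(x)$ and $a\leftarrow\pi_j(x)$.
   - $X(o,r)\leftarrow v_j(x)-(1-\gamma)r-\gamma v_j(xaor)$ for all $o,r$.
   - $\beta\leftarrow\arg\max_{\beta\in[0,b]}\sum_{o,r}\xi(o,r|x,a)\log(1+\beta X(o,r))$.
   - Take action $a$, observe $o,r$, and set $x\leftarrow xaor$.
   - $D(j)\leftarrow D(j)+\log(1+\beta X(o,r))$.
   - If $D(j)\ge\log(1/\delta_1)$ and $|J|>1$, remove $j$ from $J$.

Ties go to the smallest maximiser, so BayesBet is deterministic.

**Indices.** We write $j_t$ and $\beta_t$ for the choices at time-step $t$, and $X_t$ for the realised value of $X$. The optimistic value and its residual are
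$$U_t=v_{j_t}(x_{<t}),\qquad \bar X_t=U_t-(1-\gamma)r_t-\gamma U_{t+1}.$$
Both $X_t$ and $\bar X_t$ lie in $[-1,1]$, and they differ by at most $1$. Unless $j_t$ is removed at time-step $t$, it competes in the maximum defining $U_{t+1}$, and then $\bar X_t\le X_t$.

**Marks and Weights.** These objects depend on $\mu$ and appear only in the proofs. Fix an integer $n$. Let $m_t=1$ if $t$ is one of the first $n$ errors, and $m_t=0$ otherwise. Define
$$W_0=0,\qquad W_t=\max\{m_t,\gamma W_{t-1}\},\qquad M=\sum_tm_t,\qquad S=\sum_tW_t. \tag{2}$$
The weights are predictable, and $M\le S<\infty$ by Lemma 12 in the appendix. All weighted series below therefore converge absolutely. We always take $n$ larger than the bound being proved. Since $M=\min\{N_\varepsilon,n\}$, it then suffices to prove that bound for $M$.

## 4 Upper Bound on Sample-Complexity

The constants used in this section and in Section 6 are collected in Table 1.

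**Table 1.** Constants

| constant | value |
|---|---|
| $\delta_1$ | $K\delta/(K+3)$ |
| $\delta_2$ | $\delta/(K+3)$ |
| $\Lambda_1$ | $K\big(\log\frac1{\delta_1}+3b\big)+\log\frac1{w_\mu\delta_2}$ |
| $\Lambda_2$ | $\log\frac1{\delta_2}$ |
| $\Lambda$ | $(\sqrt{\Lambda_1}+\sqrt{\Lambda_2})^2$ |

**Theorem 3.** *Let $\pi$ be BayesBet for a countable class $\mathcal M$ with $K$ plans. For every $\mu\in\mathcal M$ and $\varepsilon>0$,*
$$\mu^\pi\left(N_\varepsilon>\frac{\Lambda}{2(1+\gamma)\varepsilon^2(1-\gamma)^3}+\frac{3\Lambda}{b\,\varepsilon(1-\gamma)^2}\right)\le\delta .$$

For a class of size $K\ge2$ we have $\Lambda_1\le K\log\frac1\delta+3Kb+3+\log\frac{K(K+3)}\delta$. If also $\delta\le\frac12$, then
$$\Lambda\le K\log\frac1\delta\cdot\left(1+O\Big(\frac b{\log(1/\delta)}+\sqrt{\frac{\log K}K}\Big)\right). \tag{3}$$
The second term in Theorem 3 is at most $12\bar\varepsilon/b$ times the first. So the choice $b=\sqrt{\bar\varepsilon}$ gives the upper half of (1).

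**Proof Overview**

(a) The true plan survives with probability at least $1-\delta_1$. This needs no union bound over plans.

(b) The algorithm wins at most about $\log(1/\delta_1)$ from each plan. By Lemma 2, a gambler who knows $\mu$ is then unlikely to win more than $\Lambda_1$ against the optimistic values.

(c) Bets on the true values $v^\pi_\mu$ are fair, so a second gambler is unlikely to win more than $\Lambda_2$ on them.

(d) The two gamblers take opposite positions on the rewards, scaled by $W_t$. The rewards cancel to first order, leaving the gap $U_t-v^\pi_\mu(x_{<t})$, which exceeds $\bar\varepsilon$ at each error.

(e) Lemma 5 bounds the second-order losses. It follows that each error forces a joint profit, which (b) and (c) limit.

We need two lemmas.

**Lemma 4.** *Let $\lambda_t\in[0,b]$ be predictable. With $\mu^\pi$-probability at least $1-\delta_1-\delta_2$, we have $U_t\ge v^*_\mu(x_{<t})$ for all $t$ and $\sum_{t\le T}\log(1+\lambda_t\bar X_t)\le\Lambda_1$ for all $T$.*

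*Proof.* Let $j^*$ be a plan for $\mu$. When $j_t=j^*$, the Bellman equation gives $\mathbb E^\pi_\mu[X_t|\mathcal F_{<t}]=0$. Apply Lemma 1 with unit weights to $R_t=1+\mathbb 1\{j_t=j^*\}\beta_tX_t$. With probability at least $1-\delta_1$, the counter $D(j^*)$ stays below $\log(1/\delta_1)$ forever.

On this event $j^*$ always belongs to $J$, so $U_t\ge v^*_\mu(x_{<t})$. Moreover, every other plan is removed as soon as its counter reaches the threshold. An update adds at most $b$, so no counter ever exceeds $\log(1/\delta_1)+b$. Outside a further event of probability $\delta_2$,
$$\begin{aligned}\sum_{t\le T}\log(1+\lambda_t\bar X_t)&\overset{(a)}\le\sum_{t\le T}\log(1+\lambda_tX_t)+2Kb\\&\overset{(b)}\le\sum_{t\le T}\log(1+\beta_tX_t)+\log\frac1{w_\mu\delta_2}+2Kb\overset{(c)}\le\Lambda_1 .\end{aligned}$$
For (a), we have $\bar X_t\le X_t$ except at fewer than $K$ removals. Each removal costs at most $2b$, because $u\mapsto\log(1+\lambda_tu)$ is $2b$-Lipschitz on $[-1,1]$. Step (b) is Lemma 2. Step (c) holds because the remaining sum is the total of the $K$ counters. □

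**Lemma 5.** *Let $m_t\in\{0,1\}$ have finitely many ones, and define $W_t,M,S$ by (2). Let $y_t,\rho_t\in[0,1]$ be arbitrary sequences and put $z_t=(1-\gamma)\rho_t+\gamma y_{t+1}$. For every $\theta>0$,*
$$\sum_tW_t(z_t-y_t)\le\Big(\frac1\theta+\frac12\Big)\sum_tW_t\log\frac{1+\theta z_t}{1+\theta y_t}+\frac{\theta(1-\gamma)}{8(1+\gamma)}\,(2S-M).$$

*Proof.* Put $c=\frac{\theta(1-\gamma)}{8(1+\gamma)}$ and define on $[0,1]$
$$\phi(y)=y-\frac12-\Big(\frac1\theta+\frac12\Big)\log\frac{1+\theta y}{1+\theta/2},\qquad\text{so that}\qquad\phi'(y)=\frac{\theta(y-\frac12)}{1+\theta y}.$$
The function $\phi$ is convex, vanishes at $\frac12$, and satisfies $|\phi'(y)|\le\theta|y-\frac12|$. Hence $0\le\phi(y)\le\frac\theta2(y-\frac12)^2\le\frac\theta8$. The lemma is equivalent to
$$\sum_tW_t(\phi(z_t)-\phi(y_t))\le c(2S-M).$$

We claim that if $z=(1-\gamma)\rho+\gamma y$ with $\rho,y\in[0,1]$, then
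$$\phi(z)-\gamma\phi(y)\le(1+\gamma)c\qquad\text{and}\qquad\phi(z)-\phi(y)\le c. \tag{4}$$
The first inequality follows from convexity, since $(1-\gamma)\phi(\rho)\le(1-\gamma)\theta/8=(1+\gamma)c$. For the second, write $\tilde z=z-\frac12$ and $\tilde y=y-\frac12$, and consider three cases.

- If $\tilde z\tilde y<0$, then $|\tilde z|\le\frac{1-\gamma}2$, so $\phi(z)\le\theta(1-\gamma)^2/8\le c$.
- If $\tilde z\tilde y\ge0$ and $|\tilde z|\le|\tilde y|$, then $\phi(z)\le\phi(y)$.
- If $\tilde z\tilde y\ge0$ and $|\tilde z|>|\tilde y|$, then integrating the bound on $|\phi'|$ gives $\phi(z)-\phi(y)\le\frac\theta2(\tilde z^2-\tilde y^2)$. This is at most $c$, because Cauchy–Schwarz with the unit vector $(\sqrt{1-\gamma^2},\gamma)$ gives
$$\tilde z^2\le\Big(\frac{1-\gamma}2+\gamma|\tilde y|\Big)^2\le\frac{1-\gamma}{4(1+\gamma)}+\tilde y^2 .$$

This proves (4). Therefore
$$\begin{aligned}\sum_tW_t(\phi(z_t)-\phi(y_t))&\overset{(a)}\le\sum_t\big(W_t\phi(z_t)-W_{t+1}\phi(y_{t+1})\big)\\&\overset{(b)}\le c\sum_tW_t\big(1+\gamma(1-m_{t+1})\big)\overset{(c)}=c(2S-M).\end{aligned}$$
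In (a) we shift the index and drop $-W_1\phi(y_1)\le0$. In (b), if $m_{t+1}=0$ then $W_{t+1}=\gamma W_t$ and the first part of (4) applies. Otherwise $W_{t+1}=1\ge W_t$ and the second part applies. Step (c) is Lemma 12(i). □

*Proof (of Theorem 3).* Write $P_t=v^\pi_\mu(x_{<t})$. Let $\theta_1\in(0,b]$ and $\theta_2>0$ be constants, chosen in Step 4, with $\theta_1+\theta_2\le\theta:=4(1+\gamma)\bar\varepsilon$.

**Step 1: Betting Against the Optimistic Values.** Take $y_t=1-U_t$ and $\rho_t=1-r_t$, so that $z_t-y_t=\bar X_t$. The stake $\lambda_t=W_t\theta_1/(1+\theta_1y_t)$ is predictable and lies in $[0,b]$. By concavity of the logarithm,
$$\log(1+\lambda_t\bar X_t)=\log\Big(1-W_t+W_t\frac{1+\theta_1z_t}{1+\theta_1y_t}\Big)\ge W_t\log\frac{1+\theta_1z_t}{1+\theta_1y_t}.$$
Lemmas 4 and 5 show that, with probability at least $1-\delta_1-\delta_2$, we have $U_t\ge v_\mu^*(x_{<t})$ for all $t$ and
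$$\sum_tW_t\big(U_t-(1-\gamma)r_t-\gamma U_{t+1}\big)\le\Big(\frac1{\theta_1}+\frac12\Big)\Lambda_1+\frac{\theta_1(1-\gamma)}{8(1+\gamma)}(2S-M). \tag{5}$$

**Step 2: Betting on the True Values.** Now take $y_t=P_t$ and $\rho_t=r_t$. The Bellman equation for $\pi$ gives $\mathbb E^\pi_\mu[z_t|\mathcal F_{<t}]=y_t$. Thus $(1+\theta_2z_t)/(1+\theta_2y_t)$ has conditional mean $1$. By Lemmas 1 and 5, with probability at least $1-\delta_2$,
$$\sum_tW_t\big((1-\gamma)r_t+\gamma P_{t+1}-P_t\big)\le\Big(\frac1{\theta_2}+\frac12\Big)\Lambda_2+\frac{\theta_2(1-\gamma)}{8(1+\gamma)}(2S-M). \tag{6}$$

**Step 3: Adding the Bets.** Both events hold with probability at least $1-\delta_1-2\delta_2\ge1-\delta$. On them, $g_t=U_t-P_t$ exceeds $\bar\varepsilon$ whenever $m_t=1$. Hence
$$\bar\varepsilon(1-\gamma)S\overset{(a)}\le\sum_tW_t(g_t-\gamma g_{t+1})\overset{(b)}\le\frac{\Lambda_1}{\theta_1}+\frac{\Lambda_2}{\theta_2}+\frac\Lambda2+\frac{\bar\varepsilon(1-\gamma)}2(2S-M).$$
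Here (a) is Lemma 12(ii). For (b) we add (5) and (6), using $\theta_1+\theta_2\le\theta$, $2S\ge M$ and $\Lambda_1+\Lambda_2\le\Lambda$. The terms in $S$ cancel, leaving
$$\frac{\bar\varepsilon(1-\gamma)}2M\le\frac{\Lambda_1}{\theta_1}+\frac{\Lambda_2}{\theta_2}+\frac\Lambda2 .$$

**Step 4: Choosing the Stakes.** Take $\theta_1=\min\{b,\theta\sqrt{\Lambda_1/\Lambda}\}$ and $\theta_2=\theta\sqrt{\Lambda_2/\Lambda}$, whose sum is at most $\theta$. The right-hand side above is then at most $\Lambda/\theta+\Lambda/b+\Lambda/2$. Therefore
$$M\le\frac{\Lambda}{2(1+\gamma)(1-\gamma)\bar\varepsilon^2}+\frac{3\Lambda}{b(1-\gamma)\bar\varepsilon},$$
which is the claimed bound. □

*Remark 6.* With $b=\frac12$ the algorithm does not use $\varepsilon$. There are no errors when $\bar\varepsilon\ge1$, so in the setting of (3) this single policy has sample-complexity $O\big(K\log(1/\delta)/(\varepsilon^2(1-\gamma)^3)\big)$ at every accuracy. It attains the constant in (1) if in addition $\delta\to0$. Also, the prior enters $\Lambda_1$ only through $\log(1/w_\mu)$. A class of $e^{o(K)}$ environments with $K$ plans therefore has the same leading term in Theorem 3 as a class of size $K$.

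## 5 Lower Bound on Sample-Complexity

We now show that the constant in Theorem 3 is optimal for every discount factor. Let $h$ be the binary entropy and $\mathrm{kl}$ the binary relative entropy, both in nats.

**Theorem 7.** *Let $K\ge512$, $\eta=K^{-1/3}$, $\gamma\in[0,1)$, $\bar\varepsilon\le\frac16$ and $\delta\in(0,1)$. There is a class $\mathcal M$ of $K$ environments with the following property. If a possibly randomised policy satisfies $\mu^\pi(N_\varepsilon>n)\le\delta$ for all $\mu\in\mathcal M$, then*
$$n\ge(1-\eta)^3(1-5\bar\varepsilon)\,\frac{K\big((1-4\eta)\log\frac1\delta-h(4\eta)\big)}{2(1+\gamma)\varepsilon^2(1-\gamma)^3}.$$

**Counter-Example.** Take $\mathcal A=\{1,\dots,K\}$, $\mathcal R=\{0,1\}$ and a single observation. Put $r_0=0$ and $\zeta=\bar\varepsilon/(1-\eta)\le\frac15$. For $k=0,\dots,K$ define
$$\mu_k(r_t=1|x_{<t},a_t)=\frac{1-\gamma}2+\gamma r_{t-1}+(1-\gamma^2)\,\zeta\,\mathbb 1\{a_t=k\}. \tag{7}$$
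These probabilities lie in $(0,1)$. The class is $\{\mu_1,\dots,\mu_K\}$. The environment $\mu_0$, in which no action helps, is used only for comparison.

**Explanation of the Bound.** Under $\mu_0$ the rewards form a two-state Markov chain whose correlation equals the discount factor. This is the equality case of the Cauchy–Schwarz step in Lemma 5. (Two-state chains are also extremal in the Hoeffding inequality of León and Perron, 2004.) Each trial of an action yields about $2(1-\gamma^2)\bar\varepsilon^2$ nats about that action, and ruling it out takes $\log(1/\delta)$ nats. The proof uses a change of measure in the style of Mannor and Tsitsiklis (2004) and Garivier et al. (2019). It must also exclude policies that avoid errors by sharing their time between actions.

*Proof (of Theorem 7).*

**Step 1: Values.** Fix a history $x_{<t}$. For $k\ge1$ let
$$f_k=(1-\gamma)\sum_{i\ge0}\gamma^i\mu_k^\pi(a_{t+i}=k|x_{<t}),$$
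and let $f^0_k$ be the same quantity under $\mu_0^\pi$. Taking expectations in (7) and summing with discounts shows that $V=V^\pi_{\mu_k}(x_{<t})$ satisfies
$$V=\tfrac12+\gamma(r_{t-1}+\gamma V)+(1+\gamma)\zeta f_k.$$
Thus
$$V^\pi_{\mu_k}(x_{<t})=\frac{\frac12+\gamma r_{t-1}}{1-\gamma^2}+\frac{\zeta f_k}{1-\gamma}. \tag{8}$$
Always playing $k$ gives $f_k=1$, so the suboptimality of $\pi$ is $\varepsilon(1-f_k)/(1-\eta)$. In particular, $t$ is an error for $\mu_k$ whenever $f_k<\eta$.

**Step 2: Information in One Trial.** The environments $\mu_0$ and $\mu_k$ differ only when $k$ is played. For $q=(1\pm\gamma)/2$ and $s=(1-\gamma^2)\zeta$,
$$\mathrm{kl}(q,q+s)=\int_0^s\frac{u\,du}{(q+u)(1-q-u)}\le\frac{s^2}{2(q(1-q)-s)}=\frac{2(1-\gamma^2)\zeta^2}{1-4\zeta}=:I .$$
Since $\zeta\le\frac15$, we have $I\le1-\gamma$.

**Step 3: Each Time-Step Is an Error for Most Environments.** Let $G$ be independent of the interaction, with $\Pr(G=i)=(1-\gamma)\gamma^i$ for $i\ge0$. Consider the laws of $(G,x_{<t+G},a_{t+G})$ given $x_{<t}$ under $\mu_0^\pi$ and under $\mu_k^\pi$. They give the event $\{a_{t+G}=k\}$ probabilities $f_k^0$ and $f_k$. Therefore
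$$\Big(\sqrt{f_k}-\sqrt{f^0_k}\Big)^2\overset{(a)}\le\mathrm{kl}(f^0_k,f_k)\overset{(b)}\le I\sum_{i\ge0}\gamma^{i+1}\mu_0^\pi(a_{t+i}=k|x_{<t})\overset{(c)}\le f_k^0 .$$
Here (a) compares the Hellinger distance with the relative entropy. Step (b) uses data processing, the chain rule and $\Pr(G>i)=\gamma^{i+1}$. Step (c) uses $I\le1-\gamma$.

It follows that $f_k\le4f_k^0$, and so $\sum_kf_k\le4$. By Step 1, at every history there are at most $4/\eta$ environments in the class for which the current time-step is not an error.

**Step 4: Change of Measure.** Let $T=\lfloor n/(1-\eta)\rfloor+1$, so that $T-n>\eta T$. Let $B_k$ be the event that at most $n$ of the first $T$ time-steps are errors for $\mu_k$. It is determined by $x_{<T}$, and $\mu_k^\pi(B_k)\ge1-\delta$ by assumption.

Counting non-errors with Step 3 gives $\eta T\sum_k\mathbb 1\{B_k\}\le4T/\eta$ on every history. Hence
$$p:=\frac1K\sum_k\mu_0^\pi(B_k)\le\frac4{\eta^2K}=4\eta\le\frac12,\qquad p':=\frac1K\sum_k\mu_k^\pi(B_k)\ge1-\delta .$$
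The relative entropy between the laws of $x_{<T}$ under $\mu_0^\pi$ and $\mu_k^\pi$ is at most $I\sum_{t<T}\mu_0^\pi(a_t=k)$. Summing over $k$, and using data processing and convexity,
$$\frac{(T-1)I}K\ge\mathrm{kl}(p,p')\ge(1-p)\log\frac1{1-p'}-h(p)\ge(1-4\eta)\log\frac1\delta-h(4\eta).$$
Finally, substitute $n\ge(1-\eta)(T-1)$, the value of $I$, and $4\zeta\le5\bar\varepsilon$. If the right-hand side is negative, the theorem is trivial. □

**Corollary 8.** *For $K\ge2$, $\gamma\in[0,1)$, $\delta\le\frac12$ and $\bar\varepsilon\le\frac14$,*
$$N^*=\frac{K\log(1/\delta)}{2(1+\gamma)\varepsilon^2(1-\gamma)^3}\left(1+O\Big(\sqrt{\varepsilon(1-\gamma)}+\frac{\log K}{K^{1/3}}\Big)\right),$$
*with an absolute implied constant. The same holds if only deterministic policies are allowed.*

*Proof.* For the upper estimate, use Theorem 3 and (3) with $b=\sqrt{\bar\varepsilon}$. For the lower estimate, use Theorem 7 with $h(4\eta)=O(\eta\log K)$ and $\log\frac1\delta\ge\log2$. When $K<512$ or $\bar\varepsilon>\frac16$, the lower estimate holds trivially for a large enough implied constant. □

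*Remark 9.* The counter-example has $K$ actions, but two suffice for (1) when $(1-\gamma)\log K\to0$. Split time into blocks of length $m=\lceil\log_2K\rceil$ and give $1,\dots,K$ distinct binary codewords of that length. Throughout the construction and proof, replace the event $\{a_t=k\}$ for $k\ge1$ by the event that the previous block's actions spelled codeword $k$. These events are still disjoint. From every history some policy achieves $f_k\ge\gamma^{2m}$. So with $\zeta=\bar\varepsilon/(\gamma^{2m}-\eta)=(1+o(1))\bar\varepsilon$, the condition $f_k<\eta$ again forces an error. Steps 2–4 then apply with this $\zeta$.

## 6 Adaptivity of BayesBet

Lemma 4 holds for any predictable stakes, so a different choice in the analysis gives a different guarantee for the same algorithm. Define
$$\sigma_\mu^2=\sup_{x,a}\ \operatorname{Var}_{(o,r)\sim\mu(\cdot|x,a)}\big[r+\gamma V^*_\mu(xaor)\big].$$
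This measure of difficulty is due, for MDPs, to Maillard et al. (2014), and was used by Zanette and Brunskill (2019). The next theorem assumes nothing about the variances of the other environments in the class.

**Theorem 10.** *In the setting of Theorem 3, let $0<\kappa\le\min\{\frac1{10},\sqrt b\}$. With $\mu^\pi$-probability at least $1-\delta$,*
$$N_\varepsilon\le\max\left\{\frac{2\sigma_\mu^2\,\Lambda}{(1-\kappa)^8\varepsilon^2(1-\gamma)^2},\ \frac{3\Lambda}{\kappa^2\varepsilon(1-\gamma)^2}\right\}.$$

For example, take $b=\frac12$ and $\kappa=\frac1{10}$. Bounded $\sigma_\mu$ then makes the dependence on the horizon quadratic instead of cubic. If $\mu$ is deterministic, the dependence on $1/\varepsilon$ also becomes linear.

*Proof.* Write $v^*_t=v^*_\mu(x_{<t})$ and define
$$Y_t=v^*_t-(1-\gamma)r_t-\gamma v^*_{t+1}\in[-1,1],\qquad c_t=\mathbb E^\pi_\mu[Y_t|\mathcal F_{<t}]\in[0,1].$$
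With $s=(1-\gamma)\sigma_\mu$ we have $\mathbb E^\pi_\mu[Y_t^2|\mathcal F_{<t}]\le s^2+c_t$. Put
$$\tau=(1-\gamma)\bar\varepsilon,\qquad\alpha=\sqrt{\Lambda_2/\Lambda_1}\le1,\qquad\lambda=\min\Big\{\kappa^2,\frac{(1-\kappa)^5\tau}{(1+\alpha)s^2}\Big\},$$
where $\lambda=\kappa^2$ if $s=0$.

**Step 1: Removing the Optimism.** Define
$$A_t=\max\{U_t-v_t^*,0\},\qquad\theta=\lambda/\kappa\le\kappa,\qquad H_t=1+\theta(1-A_t),\qquad \ell_t=\frac\lambda{(1-\kappa)H_t}.$$
Since $1\le H_t\le1+\kappa$, we have $\lambda\le\ell_t\le\lambda/(1-\kappa)$. Apply Lemma 4 with $\lambda_t=W_t\lambda/H_t\le b$. On its event, $\bar X_t=Y_t+A_t-\gamma A_{t+1}$, and so
$$1+\frac{\lambda\bar X_t}{H_t}=(1-\kappa)(1+\ell_tY_t)+\kappa\,\frac{1+\theta(1-\gamma A_{t+1})}{1+\theta(1-A_t)}.$$
The function $\psi(u)=-\log\big(1-\frac{\theta u}{1+\theta}\big)$ is convex and non-negative on $[0,1]$, with $\psi(0)=0$. The logarithm of the last fraction is
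$$\psi(A_t)-\psi(\gamma A_{t+1})\ge\psi(A_t)-\gamma\psi(A_{t+1}).$$
Using concavity of the logarithm twice, and then Lemma 12(ii) with lower bound $0$,
$$\begin{aligned}\Lambda_1&\ge\sum_tW_t\Big[(1-\kappa)\log(1+\ell_tY_t)+\kappa\big(\psi(A_t)-\gamma\psi(A_{t+1})\big)\Big]\\&\ge(1-\kappa)\sum_tW_t\log(1+\ell_tY_t).\end{aligned} \tag{9}$$

**Step 2: Using the Variance.** For $|u|\le\kappa/9$, Taylor's theorem and $(1-\kappa/9)^3\ge1-\kappa$ give
$$(1+u)^{-\alpha}\le1-\alpha u+\frac{\alpha(1+\alpha)u^2}{2(1-\kappa)}.$$
We have $|\ell_tY_t|\le\kappa^2/(1-\kappa)\le\kappa/9$ and $\frac{(1+\alpha)\lambda}{2(1-\kappa)^3}\le\kappa$. Consequently
$$\mathbb E^\pi_\mu[(1+\ell_tY_t)^{-\alpha}|\mathcal F_{<t}]\le e^{-\alpha G_t},\qquad G_t=(1-\kappa)\lambda c_t-\frac{(1+\alpha)\lambda^2s^2}{2(1-\kappa)^3}.$$
Apply Lemma 1 to $e^{\alpha G_t}(1+\ell_tY_t)^{-\alpha}$ and use (9). Outside a further event of probability $\delta_2$,
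$$\sum_tW_tG_t\le\frac{\Lambda_1}{1-\kappa}+\frac{\Lambda_2}\alpha. \tag{10}$$

**Step 3: From Errors to Action Gaps.** The suboptimality $\Delta_t=v_t^*-v^\pi_\mu(x_{<t})\in[0,1]$ satisfies $\Delta_t-c_t=\gamma\,\mathbb E^\pi_\mu[\Delta_{t+1}|\mathcal F_{<t}]$. So
$$R_t=\frac{1-\kappa\gamma\Delta_{t+1}}{1-\kappa(\Delta_t-c_t)}$$
has conditional mean $1$. The function $\chi(u)=-\log(1-\kappa u)$ is convex, with $\chi(0)=0$ and $\kappa\le\chi'\le\kappa/(1-\kappa)$ on $[0,1]$. Hence
$$\log R_t=\chi(\Delta_t-c_t)-\chi(\gamma\Delta_{t+1})\ge\chi(\Delta_t)-\gamma\chi(\Delta_{t+1})-\frac{\kappa c_t}{1-\kappa}.$$
At marked time-steps $\chi(\Delta_t)\ge\kappa\bar\varepsilon$. By Lemmas 1 and 12(ii), outside a further event of probability $\delta_2$,
$$\sum_tW_tc_t\ge(1-\kappa)\tau S-\Lambda_2/\kappa. \tag{11}$$

**Step 4: Combining the Estimates.** The total failure probability is at most $\delta_1+3\delta_2=\delta$. Otherwise,
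$$\begin{aligned}\frac{(1-\kappa)^2\lambda\tau S}2&\overset{(a)}\le\lambda S\Big((1-\kappa)^2\tau-\frac{(1+\alpha)\lambda s^2}{2(1-\kappa)^3}\Big)\\&\overset{(b)}\le\frac{\Lambda_1}{1-\kappa}+\frac{\Lambda_2}\alpha+\kappa\Lambda_2\overset{(c)}\le\frac\Lambda{(1+\alpha)(1-\kappa)}.\end{aligned}$$
Step (a) is the choice of $\lambda$. Step (b) combines (10) and (11) with $\lambda\le\kappa^2$. Step (c) uses $\alpha\le1$ and $\Lambda=(1+\alpha)(\Lambda_1+\Lambda_2/\alpha)$. Thus
$$M\le S\le\frac{2\Lambda}{(1+\alpha)(1-\kappa)^3\lambda\tau}.$$
The two possible values of $\lambda$ give the two terms of the maximum. □

Let $N^*_\sigma$ be the minimax sample-complexity over classes of $K$ environments that all satisfy $\sigma_\nu\le\sigma$.

**Corollary 11.** *Fix $\gamma\in[0,1)$, $\delta\le\frac12$ and $\sigma>0$. As $K\to\infty$ and $\varepsilon\to0$,*
$$N^*_\sigma=(1+o(1))\,\frac{2K\log(1/\delta)}{\varepsilon^2(1-\gamma)^2}\,\min\Big\{\sigma^2,\frac1{4(1-\gamma^2)}\Big\}.$$
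*BayesBet with $b=\sqrt{\bar\varepsilon}$ attains this without knowing $\sigma$.*

*Proof.* The upper estimate follows from (3), Theorem 3, and Theorem 10 with $\kappa=\sqrt b$.

For the lower estimate, fix $R\in(0,1]$ with $R^2<4(1-\gamma^2)\sigma^2$. Take the class (7) for accuracy $\varepsilon/R$ and multiply the rewards paid by $R$. By (8), the two possible values of $r+\gamma V^*_{\mu_k}$ differ by $R/(1-\gamma^2)$. Hence
$$\sigma^2_{\mu_k}\le\frac{R^2(1+4\zeta)}{4(1-\gamma^2)}\le\sigma^2$$
for small enough $\varepsilon$. Theorem 7 now gives $R^2$ times the quantity (1) as a lower bound. Let $R^2$ increase to $\min\{1,4(1-\gamma^2)\sigma^2\}$. □

## 7 Conclusion

We identified the minimax sample-complexity of general reinforcement learning in finite classes up to a factor $1+o(1)$, both in the worst case and under a variance constraint. One deterministic algorithm attains both values. It needs no exploration phases and no truncation of the horizon. The matching counter-example is a family of two-state MDPs, so allowing arbitrary dependence on the history does not change even the leading constant.

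Some questions remain open. Our constant is exact only for large $K$ and small $\varepsilon(1-\gamma)$, and the lower-order terms in the two bounds do not match. For a fixed number of actions we have shown exactness only when $(1-\gamma)\log K\to0$. Finally, BayesBet uses the full models only to size its bets. It would be interesting to know whether the same constant is attainable from the optimal action-value functions alone.

## A Properties of the Weights

**Lemma 12.** *Let $m_t\in\{0,1\}$ have finitely many ones, and define $W_t,M,S$ by (2).*

*(i) We have $M\le S\le M/(1-\gamma)$ and $\sum_t\gamma W_t(1-m_{t+1})=S-M$.*

*(ii) If $(f_t)$ is bounded and $f_t\ge c$ whenever $m_t=1$, then $\sum_tW_t(f_t-\gamma f_{t+1})\ge c(1-\gamma)S$.*

*Proof.* (i) Summing $m_t\le W_t\le\sum_{i\le t}\gamma^{t-i}m_i$ gives the inequalities. Next, $\gamma W_t(1-m_{t+1})=W_{t+1}-m_{t+1}$ and $W_1=m_1$. Summing gives the identity.

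(ii) After a shift of index the sum equals $\sum_t(W_t-\gamma W_{t-1})f_t$. The coefficients are non-negative, vanish unless $m_t=1$, and add up to $(1-\gamma)S$. □
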